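\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
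\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\er}{\varepsilon_{\mathrm{real}}}
\newcommand{\ec}{\varepsilon_{\mathrm{comp}}}
\newcommand{\dDE}{\dim_{\mathrm{DE}}}
\newcommand{\dBE}{\dim_{\mathrm{BE}}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\Vup}{\overline{V}}
\newcommand{\Vlow}{\underline{V}}
\newcommand{\golfmg}{\textsc{Golf\_with\_Exploiter}}

\begin{document}

\title{Random Thinning: A Short Regret Analysis\\ of Self-Play with an Exploiter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Self-play with value function approximation is a standard way to learn games
whose states are too numerous to list. For two-player zero-sum Markov games,
Jin, Liu and Yu proved that an optimistic player trained against an exploiter
has $\sqrt K$ regret over $K$ episodes whenever the multi-agent Bellman-Eluder
dimension is small. Their analysis combines several martingale estimates with
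a combinatorial pigeonhole lemma from the single-agent theory. This paper gives
a short, self-contained proof of their theorem, with the same algorithm,
assumptions and rate. The new ingredient is \emph{random thinning}: a sparse
random subset of the episodes with large error is, after a few deletions, an
eluder sequence. This replaces the pigeonhole argument, and it leaves only one
concentration inequality to be proved.
\end{abstract}

\tableofcontents

\section{Introduction}

Multi-agent reinforcement learning (MARL) in large games usually represents
values by a function class and gathers data by self-play. Sample-efficient
self-play was first understood for tabular and linear Markov games
\cite{bai2020,xie2020}. Jin, Liu and Yu \cite{jly} reached general function
classes with the algorithm \golfmg, in which the second player searches for
weaknesses of the first. They bounded its regret in terms of the multi-agent
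Bellman-Eluder (BE) dimension, with no dependence on the number of states.

The algorithm takes a few lines to state, but its analysis has many parts.
There are four concentration lemmas based on Freedman's inequality, and two of
them come in both an empirical and a population version. Each player has a
separate regret bound with its own use of the Azuma--Hoeffding inequality. The
step that brings in the dimension is a pigeonhole lemma quoted from \cite{jlm}.
We therefore ask:
\begin{center}
\textbf{Can the regret bound be derived directly from the definition of the dimension?}
\end{center}
By ``directly'', we mean with no tools beyond the inequalities of Markov and
Jensen, and with no loss in the result. We show that it can. Our contributions
are as follows.
\begin{itemize}
\item We prove a thinning lemma (Lemma~\ref{lem:thin}) that converts small
squared error in past episodes into small cumulative error. One short argument
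covers both distribution families in the definition of the BE dimension.
\item We deduce the main theorem of \cite{jly} in full
(Theorem~\ref{thm:main}). The bound holds at all times simultaneously, allows
misspecification, and has no additional logarithmic factor. Besides thinning,
the proof uses one telescoping sum and one least-squares inequality, and we
prove both.
\item In a few more lines each, we recover the sample complexity bound, the
regret bound against adversarial opponents, and the V-type regret bound of
\cite{jly}.
\end{itemize}

We stress that the algorithm, the complexity measures and the rates are all due
to \cite{jly}. What we contribute is the proof.

\paragraph{Technical Challenges}
Part of the original argument can be shortened by bookkeeping, because the two
players apply the same statistical test. Two difficulties remain after that.
First, an eluder sequence at scale $\epsilon$ needs past squared error at most
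$\epsilon^2$, whereas the test only guarantees $\cO(\beta)$, where $\beta$ is
the confidence width. The usual remedy distributes the episodes greedily among
about $\beta/\epsilon^2$ buckets. Second, the BE dimension is a minimum over two
families, occupancy measures and point masses. For point masses, the earlier
proof bounds the errors at the points actually visited and then returns to
expectations, which takes a second set of martingale estimates.

We address both difficulties with one auxiliary experiment. Freeze the run of
the algorithm, and keep each episode with probability of order
$\epsilon^2/\beta$. In the case of point masses, also draw a \emph{fresh} point
from the occupancy measure of each episode. The expected past error falls to
$\epsilon^2/2$, and the past error is independent of the present one. So
Markov's inequality yields an eluder sequence, and the visited points are never
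examined.

\subsection{Related Works}

\paragraph{Markov games.}
The model goes back to Shapley \cite{shapley}. The closest work is \cite{jly},
and we retain its use of optimism for both players. General function
approximation in zero-sum games is also studied by Huang et al.\ \cite{huang},
by Xiong et al.\ \cite{xiong} through posterior sampling, and by Zhou and Wei
\cite{zhou} in a robust setting. These papers concern other algorithms or other
complexity measures. The only earlier proof of Theorem~\ref{thm:main} that we
know is the original one.

\paragraph{Eluder dimension.}
Russo and Van Roy \cite{russo} introduced the eluder dimension together with
the bucket argument. Jin, Liu and Miryoosefi \cite{jlm} extended both to
distributions in their analysis of the single-agent algorithm \textsc{Golf}.
Later treatments continue to use buckets \cite{dann,notes,wang,benyahmed}. Our
final integration over scales also appears in \cite{liu}. Single-agent analyses
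of \textsc{Golf} through occupancy measures are given in
\cite{coverage,localise}. The closest precedent for the point-mass case of
Lemma~\ref{lem:thin} is the result of Foster et al.\ \cite{foster} that the
pointwise eluder dimension controls a disagreement coefficient under any fixed
distribution.

\paragraph{Probabilistic method.}
Passing to a random subset and deleting the offending elements is a classical
device \cite{alon}. Our use of it is modeled on the technique of Clarkson and
Shor \cite{clarkson} and on the probabilistic proof of the crossing lemma. We
have not seen it applied to eluder sequences. Our other two lemmas use standard
ideas. Lemma~\ref{lem:value} is the value difference identity of \cite{jiang},
as adapted to games in \cite{jly}. Lemma~\ref{lem:conc} is a two-sided form of
the least-squares estimates in \cite{russo,jlm,jly}, proved by the exponential
moment calculation behind Freedman-type inequalities \cite{beygelzimer}.

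\section{Preliminaries}

We work in the setting of \cite{jly}. A two-player zero-sum Markov game has a
horizon $H$, a state space $\cS$, and action sets $\cA$ for the max-player and
$\cB$ for the min-player. Put $\cZ=\cS\times\cA\times\cB$. An episode begins at
a fixed state $s_1$. At step $h$ the players act simultaneously, producing
$z_h=(s_h,a_h,b_h)$, a reward $r_h(z_h)\in[0,1]$, and a next state
$s_{h+1}\sim\Pr_h(\cdot\mid z_h)$. The rewards of an episode sum to at most $1$.
We write $\rho(u)$ for the mean of a function $u$ under a distribution $\rho$,
and $\Pr_hV(z)$ for the mean of $V$ under $\Pr_h(\cdot\mid z)$. All functions
and policies are taken to be measurable.

\paragraph{Policy, value function}
Markov policies $\mu$ and $\nu$ assign mixed actions $\mu_h(s)\in\Delta_\cA$
and $\nu_h(s)\in\Delta_\cB$ to every step and state. The expected reward from
step $h$ onward under $(\mu,\nu)$ is $V_h^{\mu,\nu}(s)$ given $s_h=s$, and
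$Q_h^{\mu,\nu}(z)$ given $z_h=z$.

\paragraph{Best response, Nash equilibrium}
The value of $\mu$ against a best response is
$V_h^{\mu,\dagger}=\inf_\nu V_h^{\mu,\nu}$, and the Nash value is
$V_h^\star=\sup_\mu V_h^{\mu,\dagger}$. The corresponding action-value
functions are $Q_h^{\mu,\dagger}$ and $Q_h^\star$.

\paragraph{Learning objective}
A policy $\mu$ is \emph{$\epsilon$-approximate Nash} if
$V_1^\star(s_1)-V_1^{\mu,\dagger}(s_1)\le\epsilon$. If the max-player uses
$\mu^t$ in episode $t$, her regret after $k$ episodes is
\[
\reg(k)=\sum_{t=1}^k\big[V_1^\star(s_1)-V_1^{\mu^t,\dagger}(s_1)\big].
\]

\subsection{Function Approximation}

The learner has two finite classes $\cF=\cF_1\times\dots\times\cF_H$ and
$\cG=\cG_1\times\dots\times\cG_H$, whose components consist of functions
$\cZ\to[0,1]$.

\paragraph{Induced policy and value function}
For $f=(f_1,\dots,f_H)$, with $f_{H+1}=0$, let
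\[
V^\mu_{f,h}(s)=\min_{\nu\in\Delta_\cB}\mu_h(s)^\top f_h(s,\cdot,\cdot)\,\nu,
\qquad
V_{f,h}(s)=\max_\mu V^\mu_{f,h}(s).
\]
Both are $1$-Lipschitz in $f_h$ for the supremum norm. Let $\mu_f$ be the
policy that attains the maximum in $V_f$, and let $\nu_{f,g}$ be the policy
that attains the minimum in $V_g^{\mu_f}$. Ties are broken by a fixed rule. The
Bellman operators and the Bellman residual are
\[
\cT_h^\mu f=r_h+\Pr_hV^\mu_{f,h+1},\qquad
\cT_hf=r_h+\Pr_hV_{f,h+1},\qquad
\cE_h^\mu f=f_h-\cT_h^\mu f.
\]
Since $V_f=V_f^{\mu_f}$, we have $\cT_hf=\cT_h^{\mu_f}f$. In this notation the
usual Bellman equations \cite{shapley,filar} read
\begin{equation}\label{eq:bellman}
V^\star=V_{Q^\star},\quad Q_h^\star=\cT_hQ^\star,\qquad
V^{\mu,\dagger}=V^\mu_{Q^{\mu,\dagger}},\quad
Q_h^{\mu,\dagger}=\cT_h^\mu Q^{\mu,\dagger}.
\end{equation}

We make the two assumptions of \cite{jly}. Distances are in the supremum norm.

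\begin{assumption}[Realizability]\label{as:real}
For all $h\in[H]$ and $f\in\cF$, the functions $Q_h^\star$ and
$Q_h^{\mu_f,\dagger}$ lie within $\er$ of $\cF_h$.
\end{assumption}

\begin{assumption}[Completeness]\label{as:comp}
For all $h\in[H]$ and $f,g\in\cF$, the function $\cT_h^{\mu_g}f$ lies within
$\ec$ of $\cG_h$.
\end{assumption}

The completeness condition on $\cT_hf$, which is listed separately in
\cite{jly}, is the case $g=f$.

\section{Main Results}\label{sec:main}

This section recalls the algorithm and the complexity measure of \cite{jly},
and then states the guarantees. Appendix~\ref{app:proofs} contains the complete
proofs.

\subsection{Algorithm}

Let $(z_h^t,s_{h+1}^t)$ be the transition recorded at step $h$ of episode $t$.

\paragraph{Confidence set construction}
Before episode $k$, the loss of $u:\cZ\to\mathbb R$ against the targets
generated by $f$ and $\mu$ is
\[
\cL_h^{k,\mu}(u,f)=\sum_{t<k}
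\big[u(z_h^t)-r_h(z_h^t)-V^\mu_{f,h+1}(s_{h+1}^t)\big]^2.
\]
The confidence sets of the exploiter and of the main player are, respectively,
\begin{align*}
\cC^{k,\mu}&=\Big\{f\in\cF:\ \cL_h^{k,\mu}(f_h,f)\le
\min_{u\in\cG_h}\cL_h^{k,\mu}(u,f)+\beta\ \text{ for all }h\in[H]\Big\},\\
\cC^k&=\big\{f\in\cF:\ f\in\cC^{k,\mu_f}\big\}.
\end{align*}
In \cite{jly} the set $\cC^k$ is defined by a second loss, with $V_f$ in place
of $V_f^\mu$. The definitions agree because $V_f=V_f^{\mu_f}$. Thus
Algorithm~\ref{alg} is their algorithm with sampling Option~I, with the
exploiter subroutine written inline. If a confidence set is empty, any element
of $\cF$ may be chosen; this does not occur on the event used in the proofs.

\begin{algorithm}[ht]
\caption{\golfmg\ \cite{jly}}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE \textbf{Main player:} $f^k=\argmax_{f\in\cC^k}V_{f,1}(s_1)$, with
maximum $\Vup^k$. Set $\mu^k=\mu_{f^k}$.
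\STATE \textbf{Exploiter:}
$\tilde f^k=\argmin_{f\in\cC^{k,\mu^k}}V^{\mu^k}_{f,1}(s_1)$, with minimum
$\Vlow^k$. Set $\nu^k=\nu_{f^k,\tilde f^k}$.
\STATE \textbf{Output} $\mu^k$ if $\Vup^k-\Vlow^k<\Delta$.
\STATE \textbf{Play} $(\mu^k,\nu^k)$ for one episode and record its transitions.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Measure}

\begin{definition}[Distributional Eluder dimension \cite{jlm}]
Let $\cH$ be a class of functions and $\Pi$ a family of distributions on the
same space. Call $\sigma_1,\dots,\sigma_n\in\Pi$ an \emph{$\epsilon$-eluder
sequence} if every $t\in[n]$ has a witness $e\in\cH$ with
\[
\sum_{i<t}\sigma_i(e)^2\le\epsilon^2
\qquad\text{and}\qquad|\sigma_t(e)|>\epsilon.
\]
Then $\dDE(\cH,\Pi,\omega)$ is the greatest length of an $\epsilon$-eluder
sequence over all $\epsilon\ge\omega$.
\end{definition}

This quantity is nonincreasing in $\omega$. Two families on $\cZ$ are used. The
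family $\cD_\Delta$ consists of all point masses. The family $\cD_{\cF,h}$
consists of the laws of $z_h$ under $(\mu_f,\nu_{f,g})$, for $f,g\in\cF$.

\begin{definition}[Bellman-Eluder dimension \cite{jly}]\label{def:be}
With $\cH_h=\{\cE_h^{\mu_g}f:\ f,g\in\cF\}$, let
\[
\dBE(\cF,\omega)=\max_{h\in[H]}\ \min_{\Pi\in\{\cD_\Delta,\,\cD_{\cF,h}\}}
\dDE(\cH_h,\Pi,\omega).
\]
\end{definition}

\subsection{Theoretical Guarantees}

In all statements below, $K\in\mathbb N$ and $\delta\in(0,1]$ are arbitrary, and
\begin{equation}\label{eq:beta}
\beta=c\,\big(\log(KH|\cF||\cG|/\delta)+K\ec^2+K\er^2\big),
\end{equation}
where $c\ge512$ is any fixed constant.

\begin{theorem}[Regret; main theorem of \cite{jly}]\label{thm:main}
Suppose that Assumptions~\ref{as:real} and~\ref{as:comp} hold, and let
$d=\max\{1,\dBE(\cF,1/K)\}$. With probability at least $1-\delta$,
Algorithm~\ref{alg} satisfies
\[
\reg(k)\le15H\sqrt{dk\beta}\qquad\text{for all }k\in[K].
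\]
\end{theorem}

Theorem~\ref{thm:main} is the bound $\cO(H\sqrt{dk\beta})$ of \cite{jly} with
the constants filled in. The convention $d\ge1$ is implicit
there.\footnote{It cannot be dropped. Take $H=|\cS|=|\cB|=1$, two actions with
rewards $r=(0,\frac1{2K})$, and $\cF=\cG=\{r,(\frac1K,0)\}$. Then
$\dBE(\cF,1/K)=0$, but $\reg(1)=\frac1{2K}$.} The proof bounds the sum of the
observable gaps $\Vup^k-\Vlow^k$, so it also justifies the output rule.

\begin{corollary}[Sample complexity \cite{jly}]\label{cor:pac}
Under the same assumptions, let $\epsilon>0$,
$d=\max\{1,\dBE(\cF,\epsilon/H)\}$ and $\Delta=15(H\sqrt{d\beta/K}+\epsilon)$.
With probability at least $1-\delta$, Algorithm~\ref{alg} outputs at least one
policy, and every policy it outputs is $(\Delta+2\er)$-approximate Nash. This
accuracy is $\cO(\epsilon+H\sqrt d\,(\er+\ec))$ as soon as
$K\ge(H^2d/\epsilon^2)\log(KH|\cF||\cG|/\delta)$.
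\end{corollary}

\begin{remark}[Other distribution families]
The proof uses only one property of the two families: every member of
$\cD_{\cF,h}$ is a mixture of members of $\Pi$. Both results therefore remain
true if the minimum in Definition~\ref{def:be} runs over all families with this
property.
\end{remark}

\subsection{Adversarial Opponents}

In the online setting, lines 3 and 4 of Algorithm~\ref{alg} are removed. An
opponent chooses $\nu^k$ instead, knowing $\mu^k$ and the earlier episodes. The
relevant complexity measure is
\[
\dim_{\mathrm{OBE}}(\cF,\omega)=\max_{h\in[H]}
\dDE\big(\{f_h-\cT_hf:\ f\in\cF\},\,\cD_\Delta,\,\omega\big).
\]

\begin{theorem}[Regret against adversarial opponents \cite{jly}]\label{thm:online}
Suppose that, for all $h\in[H]$ and $f\in\cF$, the function $Q_h^\star$ lies
within $\er$ of $\cF_h$ and $\cT_hf$ lies within $\ec$ of $\cG_h$. Let
$d=\max\{1,\dim_{\mathrm{OBE}}(\cF,1/K)\}$. With probability at least $1-\delta$,
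\[
\sum_{t=1}^k\big[V_1^\star(s_1)-V_1^{\mu^t,\nu^t}(s_1)\big]\le8H\sqrt{dk\beta}
\qquad\text{for all }k\in[K].
\]
\end{theorem}

In \cite{jly}, this theorem is a step toward Theorem~\ref{thm:main}, by way of
the inequality $\dim_{\mathrm{OBE}}\le\dBE$. That inequality is immediate only
when point masses attain the minimum in Definition~\ref{def:be}. Our proof does
not need it.

\section{Conclusion}

We have derived the guarantees of \golfmg\ from three elementary lemmas. The
randomness of the game enters once, through a least-squares inequality. The
dimension enters once, through a random subset of the episodes. Since the
thinning lemma makes no reference to games, it is also available for
single-agent analyses based on the eluder dimension.

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:proofs}

We begin with two auxiliary lemmas. The first is a deterministic statement;
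randomness appears only in its proof.

\begin{lemma}[Thinning]\label{lem:thin}
Let $\cH$ be a class of functions with values in $[-2,2]$, and let $M\ge2$.
Suppose that $e_1,\dots,e_k\in\cH$ and distributions $\rho_1,\dots,\rho_k$
satisfy $\sum_{i<t}\rho_i(e_t^2)\le M$ for all $t\in[k]$. If $\Pi$ contains
every $\rho_t$, or contains every point mass, then for all $\omega>0$,
\[
\sum_{t=1}^k|\rho_t(e_t)|\le k\omega+\frac{4Md}{\omega},
\qquad\text{where }d=\dDE(\cH,\Pi,\omega).
\]
\end{lemma}

\begin{proof}
Take independent random $\sigma_1,\dots,\sigma_k\in\Pi$ with
$\E\sigma_t=\rho_t$. In the first case, let $\sigma_t=\rho_t$. In the second,
let $\sigma_t$ be the point mass at a sample from $\rho_t$. By Jensen's
inequality, $|\rho_t(e_t)|\le\E|\sigma_t(e_t)|$ and
$\E[\sigma_i(e_t)^2]\le\rho_i(e_t^2)$.

Fix $\epsilon$ with $\omega\le\epsilon\le2$. Independently of the $\sigma_t$,
form $R\subseteq[k]$ by including each index independently with probability
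$p=\epsilon^2/(2M)\le1$. Say that $t$ \emph{survives} if
\[
\text{(i) }\ t\in R,\qquad
\text{(ii) }\ |\sigma_t(e_t)|>\epsilon,\qquad
\text{(iii) }\sum_{i\in R,\ i<t}\sigma_i(e_t)^2\le\epsilon^2.
\]
The surviving $\sigma_t$ form an $\epsilon$-eluder sequence with witnesses
$e_t$, so at most $d$ indices survive.

For fixed $t$ the three events are independent, because (iii) involves only the
random choices made for $i<t$. The sum in (iii) has mean at most
$pM=\epsilon^2/2$, so (iii) has probability at least $1/2$ by Markov's
inequality. Counting survivors in expectation gives
\[
\frac{\epsilon^2}{4M}\sum_{t=1}^k\Pr\big(|\sigma_t(e_t)|>\epsilon\big)\le d.
\]
This also holds for $\epsilon>2$, where the left side vanishes. Hence
\[
\sum_{t=1}^k\E|\sigma_t(e_t)|
=\int_0^\infty\sum_{t=1}^k\Pr\big(|\sigma_t(e_t)|>\epsilon\big)\,\mathrm d\epsilon
\le k\omega+\int_\omega^\infty\frac{4Md}{\epsilon^2}\,\mathrm d\epsilon
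=k\omega+\frac{4Md}{\omega}.\qedhere
\]
\end{proof}

\begin{lemma}[Value difference]\label{lem:value}
Let $f\in\cF$, and let $\rho_h$ be the law of $z_h$ under a policy pair
$(\mu,\nu)$. Then
\[
V^\mu_{f,1}(s_1)-V_1^{\mu,\nu}(s_1)\le\sum_{h=1}^H\rho_h(\cE_h^\mu f),
\]
with equality if $\nu$ attains the minimum in $V_f^\mu$.
\end{lemma}

\begin{proof}
Under $(\mu,\nu)$ we have $\rho_h(f_h)\ge\E[V^\mu_{f,h}(s_h)]$, with equality
in the stated case. Also
$\rho_h(\cT_h^\mu f)=\E[r_h(z_h)+V^\mu_{f,h+1}(s_{h+1})]$. Subtract and sum
over $h$.
\end{proof}

From now on we assume $N:=KH|\cF||\cG|\ge2$, so that $\beta\ge1$. If $N=1$,
there is a single round of a matrix game, and the only $f\in\cF$ is within
$\er$ of the payoff matrix. Then $\Vup^1=\Vlow^1$ and
$\reg(1)\le2\er\le\sqrt\beta$, which gives all our claims.

\subsection{Proof of the Self-play Guarantee}

Let $\rho_h^t$ be the law of $z_h$ under $(\mu^t,\nu^t)$, and put
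$\|e\|_{k,h}^2=\sum_{t<k}\rho_h^t(e^2)$. The next lemma describes all the
confidence sets at once. It is proved in Appendix~\ref{app:conc}.

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-\delta$, the following holds for all $k\in[K]$,
$f\in\cF$ and $\mu\in\{\mu_g:g\in\cF\}$. If $\cT_h^\mu f$ lies within $\ec$ of
$\cG_h$ for every $h$, then
\[
\max_h\|\cE_h^\mu f\|_{k,h}^2\le\beta/3
\quad\Longrightarrow\quad f\in\cC^{k,\mu}
\quad\Longrightarrow\quad\max_h\|\cE_h^\mu f\|_{k,h}^2\le3\beta.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a run on which Lemma~\ref{lem:conc} holds. By Assumption~\ref{as:comp}, the
lemma applies to all its pairs $(f,\mu)$.

Let $f\in\cF$ be within $\er$ of $Q^\star$ at every step. By \eqref{eq:bellman}
and the Lipschitz property, $V_f$ is within $\er$ of $V^\star$, and
$|\cE_h^{\mu_f}f|=|f_h-\cT_hf|\le2\er$. Since $4K\er^2\le\beta/3$, the first
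implication gives $f\in\cC^t$ for all $t$. The same argument with
$\cT_h^{\mu^t}$ places an $\er$-approximation of $Q^{\mu^t,\dagger}$ in
$\cC^{t,\mu^t}$. Therefore
\begin{equation}\label{eq:optimism}
\Vup^t\ge V_1^\star(s_1)-\er,\qquad\Vlow^t\le V_1^{\mu^t,\dagger}(s_1)+\er.
\end{equation}

Apply Lemma~\ref{lem:value} with the pair $(\mu^t,\nu^t)$, as an inequality for
$f^t$ and as an equality for $\tilde f^t$. Subtracting gives
\begin{equation}\label{eq:gap}
\Vup^t-\Vlow^t\le\sum_{h=1}^H
\Big[\rho_h^t\big(\cE_h^{\mu^t}f^t\big)-\rho_h^t\big(\cE_h^{\mu^t}\tilde f^t\big)\Big].
\end{equation}
These residuals belong to $\cH_h$ and take values in $[-2,2]$. Both $f^t$ and
$\tilde f^t$ lie in $\cC^{t,\mu^t}$. So, by the second implication, each of the
$2H$ sequences of residuals satisfies the hypothesis of Lemma~\ref{lem:thin}
with $M=3\beta$. As $\rho_h^t\in\cD_{\cF,h}$, either family in
Definition~\ref{def:be} may serve as $\Pi$. Thus, for all $k\in[K]$ and
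$\omega>0$,
\begin{equation}\label{eq:sum}
\sum_{t=1}^k\big(\Vup^t-\Vlow^t\big)\le
2H\Big(k\omega+\frac{12\beta\,\dBE(\cF,\omega)}{\omega}\Big).
\end{equation}

Take $\omega=3\sqrt{d\beta/k}$. Then $\omega\ge1/K$, so
$\dBE(\cF,\omega)\le d$. By \eqref{eq:optimism} and \eqref{eq:sum},
\[
\reg(k)\le14H\sqrt{dk\beta}+2k\er\le15H\sqrt{dk\beta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
In \eqref{eq:sum}, take $k=K$ and $\omega=\epsilon/H+3\sqrt{d\beta/K}$. The
average gap is at most $2\epsilon+14H\sqrt{d\beta/K}<\Delta$, so some policy is
output. By \eqref{eq:optimism}, every output is $(\Delta+2\er)$-approximate
Nash. Finally, \eqref{eq:beta} and the condition on $K$ give
$H\sqrt{d\beta/K}\le\sqrt c\,\big(\epsilon+H\sqrt d\,(\er+\ec)\big)$.
\end{proof}

\subsection{Proof of the Online Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
The proof of Lemma~\ref{lem:conc} does not depend on how $\nu^t$ is chosen, and
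the present assumptions cover all pairs $(f,\mu_f)$. So the first inequality in
\eqref{eq:optimism} still holds, as does $\|f_h^t-\cT_hf^t\|_{t,h}^2\le3\beta$.
By Lemma~\ref{lem:value},
\[
\sum_{t=1}^k\big[V_1^\star(s_1)-V_1^{\mu^t,\nu^t}(s_1)\big]
\le k\er+\sum_{h=1}^H\sum_{t=1}^k\rho_h^t\big(f_h^t-\cT_hf^t\big).
\]
Lemma~\ref{lem:thin}, with $\Pi=\cD_\Delta$ and $\omega=3\sqrt{d\beta/k}$,
bounds each inner sum by $7\sqrt{dk\beta}$. Since $k\er\le\sqrt{k\beta}$, the
theorem follows.
\end{proof}

\subsection{Proof of the Concentration Argument}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix $k,h,f,\mu$ and $u\in\cG_h\cup\{f_h\}$. Abbreviate $q=\cT_h^\mu f$,
$\cL(\cdot)=\cL_h^{k,\mu}(\cdot,f)$ and $\|\cdot\|=\|\cdot\|_{k,h}$. Expanding
the squares gives $\cL(u)-\cL(q)=\sum_{t<k}X_t$, where
\[
X_t=w_t^2-2w_t\xi_t,\qquad w_t=(u-q)(z_h^t),\qquad
\xi_t=V^\mu_{f,h+1}(s_{h+1}^t)-\Pr_hV^\mu_{f,h+1}(z_h^t).
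\]
Here $|w_t|\le2$ and $|\xi_t|\le1$, so $|X_t|\le4|w_t|\le8$. Let $\E_t$ denote
expectation given the earlier episodes and the policies $(\mu^t,\nu^t)$. Given
this information and $z_h^t$, the noise $\xi_t$ has mean zero. With
$m_t=\rho_h^t((u-q)^2)$, we therefore have $\E_tX_t=m_t$ and
$\E_tX_t^2\le16m_t$.

Let $\lambda=\pm1/32$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$,
\[
\E_t\exp(\lambda X_t)\le1+\lambda m_t+m_t/64\le\exp(\lambda m_t+m_t/64).
\]
By the tower rule, $\exp\big(\sum_{t<k}[\lambda(X_t-m_t)-m_t/64]\big)$ has mean
at most $1$. Put $\iota=4\log(N/\delta)$. By Markov's inequality, the exponent
exceeds $\iota$ with probability at most $\delta/N^4$. There are at most
$4KH|\cF|^2|\cG|\le N^4$ choices of $(\lambda,k,h,f,\mu,u)$. So, with
probability at least $1-\delta$, all of them satisfy
\begin{equation}\label{eq:ls}
\big|\cL(u)-\cL(q)-\|u-q\|^2\big|\le\tfrac12\|u-q\|^2+32\iota.
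\end{equation}

Now suppose that $q$ lies within $\ec$ of $\cG_h$. Then \eqref{eq:ls} gives
\[
-32\iota\le\min_{u\in\cG_h}\cL(u)-\cL(q)\le\tfrac32K\ec^2+32\iota.
\]
Combine this with \eqref{eq:ls} for $u=f_h$. Writing
$S=\|f_h-q\|^2=\|\cE_h^\mu f\|^2$ and using \eqref{eq:beta},
\[
\Big|\cL(f_h)-\min_{u\in\cG_h}\cL(u)-S\Big|
\le\tfrac12S+64\iota+\tfrac32K\ec^2\le\tfrac12(S+\beta).
\]
Hence the test at step $h$ is passed if $S\le\beta/3$, and it is failed if
$S>3\beta$.
\end{proof}

\section{V-type Bellman-Eluder Dimension}

Sampling Option~II of \cite{jly} records the transition at step $h$ from a
separate trajectory. That trajectory follows $(\mu^k,\nu^k)$ for $h-1$ steps
and then takes a uniformly random pair of actions.

\subsection{Complexity Measure}

The V-type dimension $\dim_{\mathrm{VBE}}$ of \cite{jly} is obtained by moving
Definition~\ref{def:be} from $\cZ$ to $\cS$. The two families become the point
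masses on $\cS$ and the state marginals of $\cD_{\cF,h}$. The class $\cH_h$
becomes the class of averaged residuals
\[
s\mapsto\mu_{g,h}(s)^\top(\cE_h^{\mu_g}f)(s,\cdot,\cdot)\,\nu_{g,w,h}(s),
\qquad f,g,w\in\cF.
\]

\subsection{Theoretical Guarantees}

\begin{theorem}[V-type regret \cite{jly}]
Suppose that Assumptions~\ref{as:real} and~\ref{as:comp} hold, and let
$d=\max\{1,\dim_{\mathrm{VBE}}(\cF,1/K)\}$. With probability at least
$1-\delta$, Algorithm~\ref{alg} with Option~II satisfies
$\reg(k)\le15H\sqrt{|\cA||\cB|dk\beta}$ for all $k\in[K]$.
\end{theorem}

\begin{proof}
Let $\bar\rho_h^t$ be the law of $s_h$ under $(\mu^t,\nu^t)$. The proof of
Lemma~\ref{lem:conc} uses $\rho_h^t$ only as the conditional law of $z_h^t$. So
the lemma holds with $\|\cdot\|_{k,h}$ defined through
$\bar\rho_h^t\times\mathrm{Uniform}(\cA\times\cB)$, and \eqref{eq:optimism}
follows as before. Inequality \eqref{eq:gap} does not involve the sampling
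scheme.

Let $e$ be either residual at episode $t$ and step $h$ in \eqref{eq:gap}, and
put $\bar e(s)=\mu_h^t(s)^\top e(s,\cdot,\cdot)\,\nu_h^t(s)$. Then $\bar e$ is
an averaged residual and $\rho_h^t(e)=\bar\rho_h^t(\bar e)$. Since
$\bar e(s)^2\le\sum_{a,b}e(s,a,b)^2$, we have
\[
\sum_{i<t}\bar\rho_h^i(\bar e^2)\le|\cA||\cB|\,\|e\|_{t,h}^2\le3|\cA||\cB|\beta.
\]
Apply Lemma~\ref{lem:thin} on $\cS$, and finish as in the proof of
Theorem~\ref{thm:main} with $|\cA||\cB|\beta$ in place of $\beta$.
\end{proof}

\end{document}
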